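# Entropy of a Monitored Particle on the Cayley Tree and the Maximum of a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the measurement-induced phase transition found by Gerbino, Giachetti, Le Doussal and De Luca in the Bayesian tracking of a particle on a Cayley tree. For any measurement with finite Kullback–Leibler divergence, the observer's mean entropy after $t$ steps lies within $\ln(t+1)$ of the mean maximum of a one-dimensional random walk. Each side of this bound takes one use of Jensen's inequality. The law of large numbers then gives the entropy growth rate. The central limit theorem gives the critical scaling function, provided that the log-likelihood ratio is uniformly square integrable and its variance stays away from zero. We also prove saturation at strong measurements and, under the same moment conditions, obtain the critical amplitude on both sides of the transition. No traveling-wave theory is needed.

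***Introduction* —** Measurements can halt the spreading of information in a quantum system, and the threshold at which they do so is known as a measurement-induced phase transition (MIPT) [1,2]. A classical observer who follows a particle through noisy data faces a similar competition, with Bayes' theorem as the update rule. This problem has been studied on the line [3–5], in two and three dimensions [6], and on the tree [4,7].

On the tree, branching mimics the exponential separation of chaotic trajectories. Kim and Lamacraft [4] found a transition in the overlap between the true and the inferred path, and thresholds for detecting such a path had been obtained earlier [8,9]. Gerbino, Giachetti, Le Doussal and De Luca [7] considered the observer's Shannon entropy, and obtained its growth rate and its universal scaling function near the transition. They start from the Derrida–Spohn recursion for the directed polymer (DP) [10] and pass to a Kolmogorov–Petrovsky–Piskunov (KPP) equation. They then linearize this equation in the far tail of its front and, near criticality, replace the nonlinearity by a wall. These steps are argued asymptotically and checked numerically. We know of no other derivation of the scaling function.

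In this Letter, we prove these results by comparing the DP partition function with the largest weight met along the true trajectory. In the language of branching processes, that trajectory is the spine of a size-biased tree [11,12]; the link between size-biasing and inference is also noted in [6]. Our upper bound is the standard conditioning on the spine from [11,12]. The closest earlier argument is that of Alsmeyer and Iksanov [13], who use the spine weights, their maximum and Jensen's inequality to decide when logarithmic moments of the limiting partition function are finite. Their criterion already covers the finiteness statement in (iii) below for $v<0$. What we add is a two-sided bound at finite time that holds across the transition. The rest uses the classical limit theorems and two facts about random walks, due to Kac [14] and Kingman [15], whose short proofs we include.

***The model* —** We use the model of [7], with the time step as the unit of time. A particle starts at the root of a tree with branching ratio $K\ge2$ and moves at each step to a uniformly chosen child. Its position at time $t$ is $x_t$, and the Lyapunov exponent is $\lambda=\ln K$. At time $t\geq1$, every site of level $t$ returns an outcome $a$. Given the trajectory, the outcomes are independent, with density $P_1$ on occupied sites and $P_0$ on empty ones. We assume throughout that $D_{\rm KL}(P_1\Vert P_0)<\infty$.

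Let $p_j^{(t)}$ be the conditional probability that $x_t=j$, given the outcomes $\mathbf a^{(\le t)}$ up to time $t$. The observer's entropy is $S_t=-\sum_jp_j^{(t)}\ln p_j^{(t)}$. Brackets $\langle\cdots\rangle$ denote the average over trajectory and outcomes, and $w^\pm=\max(\pm w,0)$.

Set $B(a)=P_1(a)/(KP_0(a))$, and let $X=\ln B(a)$ with $a$ drawn from $P_1$. Since $\langle e^{-X}\rangle\le K$, all moments of $X^-$ are finite. The two relevant parameters are

$$
v=\langle X\rangle=D_{\rm KL}(P_1\Vert P_0)-\lambda,\qquad \sigma^2=\operatorname{Var}X\in[0,\infty]. \tag{1}
$$

We call a sequence of models *regular* if $X^2$ is uniformly integrable along it and $\sigma$ stays away from zero. Examples are a single model with $0<\sigma<\infty$, and unit-variance Gaussian measurements whose relative shift tends to its critical value $\sqrt{2\ln K}$ at fixed $K$. The results of [7] take the following precise form.

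**Theorem.**

(i) *Growth rate.* In every model,

$$
s:=\lim_{t\to\infty}\frac{\langle S_t\rangle}{t}=\max(-v,0). \tag{2}
$$

(ii) *Critical scaling.* Along a regular sequence with $t\to\infty$ and $v\sqrt{t/(2\sigma^2)}\to\eta\in\mathbb R$,

$$
\frac{\langle S_t\rangle}{\sqrt{2\sigma^2t}}\to\frac{\mathcal S(\eta)}{2\eta},\qquad
\mathcal S(\eta)=\Big(\frac12+\eta^2\Big)\operatorname{erf}\eta-\eta^2+\frac{\eta\,e^{-\eta^2}}{\sqrt\pi}. \tag{3}
$$

For $\eta\ne0$ this says that $\langle S_t\rangle\sim(\sigma^2/v)\,\mathcal S(\eta)$. For $\eta=0$ the limit is read as $1/\sqrt\pi$, so that $\langle S_t\rangle\sim\sigma\sqrt{2t/\pi}$.

(iii) *Saturation.* The excess entropy $\Delta_t=\langle S_t\rangle-st$ is nondecreasing in $t$. Its limit $\Delta_\infty$ is finite if $v>0$, and also if $v<0$ and $\sigma<\infty$. Along a regular sequence with $v\neq0$ and $v\to0$,

$$
\Delta_\infty\sim\frac{\sigma^2}{2|v|}. \tag{4}
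$$

The main text contains the whole proof. The End Matter (EM) treats two complements from [7]: the relation to the freezing transition of the DP, and the continuum equation.

***Mapping to a random walk* —** For a site $j$ of level $t$, let $z_j^{(t)}$ be the product of the weights $B(a)$ over the $t$ measured sites on the path to $j$. The DP partition function is $Z_t=\sum_jz_j^{(t)}$, with $Z_0=1$. Let $\langle\cdots\rangle_0$ denote the reference average in which all outcomes are independent with density $P_0$. Since $\langle B\rangle_0=1/K$, we have $\langle Z_t\rangle_0=1$.

Relative to the reference measure, the joint density of the event $x_t=j$ and the outcomes is $K^{-t}\prod_{\rm path}P_1/P_0=z_j^{(t)}$. Hence, as in [4,7],

$$
p_j^{(t)}=\frac{z_j^{(t)}}{Z_t},\qquad \langle f\rangle=\langle fZ_t\rangle_0 \tag{5}
$$

for every nonnegative function $f$ of $\mathbf a^{(\le t)}$.

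Now follow the weight of the true trajectory, and set

$$
W_k=\ln z^{(k)}_{x_k}=X_1+\dots+X_k,\qquad M_t=\max_{0\le k\le t}W_k .
$$

The steps $X_k$ are independent copies of $X$, so $W$ is a random walk with drift $v$. Because $p^{(t)}$ is the conditional law of $x_t$,

$$
\langle S_t\rangle=-\big\langle\ln p^{(t)}_{x_t}\big\rangle=\langle\ln Z_t-W_t\rangle . \tag{6}
$$

***Entropy dynamics* —** We claim that replacing $\ln Z_t$ by $M_t$ changes Eq. (6) by at most $\ln(t+1)$.

For the upper bound, condition on the true trajectory and on the outcomes along it. For $0\le k<t$, at most $K^{t-k}$ paths share exactly their first $k$ steps with the true one. Each has conditional mean weight $e^{W_k}K^{-(t-k)}$, because its remaining sites are empty. The true path has weight $e^{W_t}$. The conditional mean of $Z_t$ is therefore at most $\sum_{k=0}^te^{W_k}$, and Jensen's inequality gives

$$
\langle\ln Z_t\rangle\le\Big\langle\ln\sum_{k=0}^te^{W_k}\Big\rangle\le\langle M_t\rangle+\ln(t+1). \tag{7}
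$$

For the lower bound, note that $e^{W_k}$ is one of the terms of $Z_k$, so that $e^{M_t}\le Z_0+\dots+Z_t$. Jensen's inequality and Eq. (5) give

$$
\langle M_t-\ln Z_t\rangle\le\ln\Big\langle\frac{Z_0+\dots+Z_t}{Z_t}\Big\rangle\le\ln\langle Z_0+\dots+Z_t\rangle_0=\ln(t+1). \tag{8}
$$

The middle step is an inequality only because $Z_t$ may vanish under the reference measure. This proves the claim. Since $M_t-W_t$ is the maximum of the reversed walk $W_{t-k}-W_t$, the mean entropy is within $\ln(t+1)$ of the mean maximum of a walk with steps $-X$.

The mean maximum is given by Kac's formula, for which we recall Dyson's proof [14]. If $W_k\le0$, then $M_k=M_{k-1}$. If $W_k>0$, then $M_k=X_1+M'_{k-1}$, where $M'_{k-1}$ is the maximum built from the steps $X_2,\dots,X_k$. The event $W_k>0$ is invariant under permutations of the steps. On this event, therefore, $M'_{k-1}$ has the same average as $M_{k-1}$, and $X_1$ has the same average as $W_k/k$. It follows that

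$$
\langle M_k-M_{k-1}\rangle=\frac{\langle W_k^+\rangle}{k}=v+\frac{\langle W_k^-\rangle}{k}. \tag{9}
$$

Summing over $k$ and using Eqs. (6)–(8), we obtain, for every model and every $t$,

$$
\boxed{\ \Big|\langle S_t\rangle-\sum_{k=1}^t\frac{\langle W_k^-\rangle}{k}\Big|\le\ln(t+1).\ } \tag{10}
$$

***Entropy growth rate* —** By the law of large numbers, $W_k/k\to v$ in mean. The terms of the sum in Eq. (10) thus tend to $v^-=\max(-v,0)$. This proves (i).

***Critical regime* —** Take a sequence as in (ii) and put $\ell=\sqrt{2\sigma^2t}$, so that $vt/\ell\to\eta$ and $\ln(t+1)/\ell\to0$. Equation (10) becomes

$$
\frac{\langle S_t\rangle}{\ell}=\int_0^1dr\;\frac tk\,\frac{\langle W_k^-\rangle}{\ell}+o(1),\qquad k=\lceil rt\rceil . \tag{11}
$$

Regularity implies Lindeberg's condition. For fixed $r>0$, the central limit theorem therefore gives $W_k/\ell\to\eta r+\sqrt r\,g$ in law, where $g$ is a centered Gaussian of variance $1/2$. The second moments of $W_k/\ell$ are bounded, so the means of the negative parts converge too. A Gaussian integration, compared with the derivative of $\mathcal S$ in Eq. (3), shows that

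$$
\big\langle(w+g)^-\big\rangle=\frac{e^{-w^2}}{2\sqrt\pi}-\frac w2\operatorname{erfc}w=\frac{\mathcal S'(w)}4 . \tag{12}
$$

Since $\langle W_k^-\rangle\le|v|k+\sigma\sqrt k$, the integrand in Eq. (11) is at most $|v|t/\ell+(2r)^{-1/2}$. Dominated convergence and $\mathcal S(0)=0$ now give

$$
\frac{\langle S_t\rangle}{\ell}\to\int_0^1dr\,\frac{\mathcal S'(\eta\sqrt r)}{4\sqrt r}=\frac{\mathcal S(\eta)}{2\eta}, \tag{13}
$$

with the value $\mathcal S'(0)/2=1/\sqrt\pi$ at $\eta=0$. This proves (ii).

***Saturation* —** We first show that $\Delta_t$ is nondecreasing. The average $\langle S_t\rangle$ is the conditional entropy $H(x_t|\mathbf a^{(\le t)})$, and $x_t$ determines $x_1$. Given $x_1$, the subtree below it is a copy of the model of depth $t-1$, independent of all other outcomes. The chain rule for entropy thus gives

$$
\langle S_t\rangle-\langle S_{t-1}\rangle=H(x_1|\mathbf a^{(\le t)}).
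$$

Conditioning on more data cannot increase the right-hand side. The increments therefore decrease to a limit, which must be $s$ by (i). Hence $\Delta_t\ge\Delta_{t-1}$.

To bound $\Delta_t$, let $v\ne0$ and $\sigma<\infty$. Put $R_k=W_k$ if $v<0$, and $R_k=W_{t-k}-W_t$ if $v>0$. In both cases $R$ is a random walk with drift $-|v|$ and step variance $\sigma^2$. Choose $0<\epsilon<|v|$ and let $m_t=\max_{0\le k\le t}(R_k+\epsilon k)$. From Eqs. (6) and (7), and $\sum_{k\geq0}e^{-\epsilon k}\le1+1/\epsilon$,

$$
\Delta_t\le\Big\langle\ln\sum_{k=0}^te^{R_k}\Big\rangle\le\langle m_t\rangle+\ln(1+1/\epsilon). \tag{14}
$$

We estimate $\langle m_t\rangle$ by Kingman's argument [15]. The walk defining $m_t$ has drift $-\gamma$, where $\gamma=|v|-\epsilon>0$. Its maximum over $t+1$ steps has the law of $(\xi+m_t)^+$, with $\xi$ an independent step. Since the maximum is nondecreasing in the number of steps,

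$$
\langle m_t^2\rangle\le\big\langle(\xi+m_t)^2\big\rangle=\langle m_t^2\rangle-2\gamma\langle m_t\rangle+\sigma^2+\gamma^2 .
$$

Thus $\langle m_t\rangle\le(\sigma^2+\gamma^2)/(2\gamma)$, and

$$
\Delta_\infty\le\frac{\sigma^2+v^2}{2(|v|-\epsilon)}+\ln(1+1/\epsilon)<\infty. \tag{15}
$$

If $v>0$ and $\sigma=\infty$, replace each $X_k$ in the middle term of Eq. (14) by $\min(X_k,b)$, with $b$ so large that the mean stays positive. This can only increase the $R_k$, and it makes the variance finite. So $\Delta_\infty<\infty$ in this case too.

Finally, let $v\to0$ along a regular sequence. Equation (15) with $\epsilon=v^2$ gives $\limsup|v|\Delta_\infty/\sigma^2\le1/2$. For the opposite bound, fix $\eta>0$ and take $t=\lceil2\sigma^2\eta^2/v^2\rceil$. By (ii) and the identity $\mathcal S(\eta)+\mathcal S(-\eta)=-2\eta^2$, for either sign of $v$,

$$
\frac{|v|\Delta_\infty}{\sigma^2}\ge\frac{|v|\Delta_t}{\sigma^2}\to\mathcal S(\eta). \tag{16}
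$$

Since $\mathcal S(\eta)\to1/2$ as $\eta\to\infty$, Eq. (4) follows. This proves (iii). ∎

***Conclusions* —** Up to $\ln(t+1)$, the observer's mean entropy is the mean distance between the log-weight of the true trajectory and its running maximum. The MIPT occurs where the drift of this log-weight changes sign, and the universality of the scaling function comes from the central limit theorem. The running maximum also accounts for the wall in [7], since a Wiener process reflected at zero has, at each fixed time, the law of the maximum of the free process.

The lower bound (8) uses only Eq. (5) and $\langle Z_k\rangle_0=1$, so it holds for the partition function on any graph. The upper bound (7) relies on the fact that paths on a tree never meet again. It would be interesting to find a substitute for it on the lattices studied in [6].

---

[1] B. Skinner, J. Ruhman, and A. Nahum, Phys. Rev. X **9**, 031009 (2019).

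[2] Y. Li, X. Chen, and M. P. A. Fisher, Phys. Rev. B **98**, 205136 (2018).

[3] T. Jin and D. G. Martin, Phys. Rev. Lett. **129**, 260603 (2022).

[4] S. W. P. Kim and A. Lamacraft, Planted directed polymer: Inferring a random walk from noisy images, Phys. Rev. E **111**, 024135 (2025).

[5] F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca, Bayesian monitoring of a diffusive particle in one dimension, arXiv:2609.28655.

[6] E. McCulloch and A. Nahum, Bayesian tracking of a diffusing target in two and three dimensions, arXiv:2609.00144.

[7] F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca, Measurement-induced phase transition in state estimation of chaotic systems and the directed polymer, Phys. Rev. Res. **7**, 033105 (2025), arXiv:2501.00547.

[8] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, Searching for a trail of evidence in a maze, Ann. Statist. **36**, 1726 (2008).

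[9] N. Berger and Y. Peres, Detecting the trail of a random walker in a random scenery, Electron. J. Probab. **18**, no. 87 (2013).

[10] B. Derrida and H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, J. Stat. Phys. **51**, 817 (1988).

[11] R. Lyons, R. Pemantle, and Y. Peres, Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes, Ann. Probab. **23**, 1125 (1995).

[12] R. Lyons, A simple path to Biggins' martingale convergence for branching random walk, in *Classical and Modern Branching Processes* (Springer, 1997), p. 217.

[13] G. Alsmeyer and A. Iksanov, A log-type moment result for perpetuities and its application to martingales in supercritical branching random walks, Electron. J. Probab. **14**, 289 (2009), arXiv:0804.0961.

[14] M. Kac, Toeplitz matrices, translation kernels and a related problem in probability theory, Duke Math. J. **21**, 501 (1954).

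[15] J. F. C. Kingman, Some inequalities for the queue GI/G/1, Biometrika **49**, 315 (1962).

[16] J.-P. Kahane and J. Peyrière, Sur certaines martingales de Benoit Mandelbrot, Adv. Math. **22**, 131 (1976).

[17] J. D. Biggins, Martingale convergence in the branching random walk, J. Appl. Probab. **14**, 25 (1977).

---

## End Matter

### A. Relation to the freezing transition

The DP is frozen when, under the reference measure, $t^{-1}\ln Z_t$ stays asymptotically below its annealed value $t^{-1}\ln\langle Z_t\rangle_0=0$. The location of this transition is classical [10,16,17]. We check that it is $v=0$, assuming that $\sigma<\infty$ and that $B>0$ almost surely under $P_0$.

Let $v>0$. For $0<\delta<1$, subadditivity of $z\mapsto z^{1-\delta}$ gives

$$
\langle Z_t^{1-\delta}\rangle_0\le\big(K\langle B^{1-\delta}\rangle_0\big)^t=\langle e^{-\delta X}\rangle^t .
$$

The function $\langle e^{-\delta X}\rangle$ is finite on $[0,1]$, equals $1$ at $\delta=0$, and has right derivative $-v<0$ there. For small $\delta$ the bound thus decays exponentially. Markov's inequality and the Borel–Cantelli lemma give $\limsup t^{-1}\ln Z_t<0$ almost surely.

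Let $v<0$. By Eqs. (5) and (6), $\langle Z_t\ln Z_t\rangle_0=\Delta_t$, which is bounded by (iii). The martingale $Z_t$ is therefore uniformly integrable, and its limit $Z_\infty$ has mean one. The event $Z_\infty>0$ is unaffected by changing finitely many positive weights, so it has probability one by Kolmogorov's zero–one law. Hence $t^{-1}\ln Z_t\to0$ almost surely.

### B. Continuum equation

Reference [7] also takes a formal limit of vanishing time step, in which $K\to1$. There is then no underlying tree, and the entropy is defined through the equation

$$
\partial_th=\frac{\sigma^2}2\partial_y^2h+\Big(\lambda+\frac{\sigma^2}2\Big)\partial_yh+\lambda F(h),\qquad h_0(y)=1-\exp(-e^{-y}),
$$

with $\lambda,\sigma>0$. Given a classical solution with values in $[0,1]$, one sets

$$
v=\frac{\sigma^2}2-\lambda,\qquad u_t=e^yh_t,\qquad I_t=\int_{-\infty}^{\infty}dy\,(u_0-u_t),\qquad\langle S_t\rangle=I_t-vt .
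$$

We assume that $F$ is continuous and that $0\le h-F(h)\le Ch^2$ on $[0,1]$. This holds with $C=1$ for the function $F(h)=-(1-h)\ln(1-h)$ of [7]. It also holds for every continuous concave $F$ that is twice differentiable at $0$, with $F(0)=0$ and $F'(0)=1$.

For fixed $\lambda$ and $F$, we prove Eqs. (2) and (3). We also prove that $\Delta_t$ is bounded for $v\neq0$, and that its upper and lower limits as $t\to\infty$ both satisfy Eq. (4).

*Comparison with the maximum.* The function $u$ solves

$$
\partial_tu=\frac{\sigma^2}2\partial_y^2u-v\,\partial_yu-Vu,\qquad 0\le V:=\lambda\Big(1-\frac{F(h)}h\Big)\le C\lambda h,
$$

with $V=0$ where $h=0$. Let $W$ now be a Wiener process with drift $v$ and variance $\sigma^2$ per unit time, and let $M_t$ be its running maximum. By Itô's formula,

$$
N_r=u_{t-r}(y-W_r)\exp\Big(-\int_0^rdq\,V_{t-q}(y-W_q)\Big),\qquad0\le r\le t,
$$

is a local martingale. It is bounded by the integrable variable $\max_{r\le t}e^{y-W_r}$, so it is a martingale. Since $u_0\le1$, we get $u_t(y)=\langle N_t\rangle\le1$. Consequently $u_t(y)\le\min(1,e^y)$ and $V\le C\lambda e^{-y}$.

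Next, $u_0(y)=\int_0^1dq\,\exp(-qe^{-y})\ge\exp(-e^{-y})$. Inserting these bounds into $N_t$ gives

$$
u_t(y)\ge\big\langle\exp(-e^{-y}A_t)\big\rangle,\qquad A_t=e^{W_t}+C\lambda\int_0^tdr\,e^{W_r}.
$$

In particular, $u_t-\mathbf 1_{y>0}$ is integrable. Frullani's integral $\int dy\,[\exp(-qe^{-y})-\exp(-Ae^{-y})]=\ln(A/q)$ now yields the analogue of Eq. (7):

$$
I_t\le1+\langle\ln A_t\rangle\le\langle M_t\rangle+1+\ln(1+C\lambda t). \tag{B1}
$$

For the lower bound, take $y,b>0$ and stop $N$ when $W$ first reaches $y+b$, or at time $t$ if it has not done so. The stopped value is at most $e^{-b}$ in the first case and at most $1$ in the second. Hence

$$
1-u_t(y)\ge(1-e^{-b})\operatorname{Prob}(M_t\ge y+b).
$$

Both $\int_{-\infty}^0dy\,u_t$ and $\int_0^\infty dy\,(1-u_0)$ are at most $1$, so $I_t\ge(1-e^{-b})(\langle M_t\rangle-b)-2$. The choice $b=\ln(1+\langle M_t\rangle)$ gives the analogue of Eq. (8):

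$$
I_t\ge\langle M_t\rangle-\ln(1+\langle M_t\rangle)-3. \tag{B2}
$$

*Growth rate and scaling.* Apply Eq. (9) to $W$ sampled at the times $kt/n$, and let $n\to\infty$. Dominated convergence and the integral in Eq. (13) give

$$
\langle M_t\rangle-vt=\int_0^t\frac{dr}r\langle W_r^-\rangle=\frac{\sigma^2}v\,\mathcal S\Big(v\sqrt{\frac t{2\sigma^2}}\Big), \tag{B3}
$$

understood by continuity at $v=0$. In particular, $\langle M_t\rangle\le|v|t+2\sigma\sqrt t$. By Eqs. (B1) and (B2), $\langle S_t\rangle$ differs from (B3) by $O(\ln t)$ at large $t$, uniformly for bounded $\sigma$. This proves Eqs. (2) and (3).

*Saturation.* Let $v\ne0$, and define $R$, $\epsilon$, $\gamma$ and $m_t$ as in the main text, now in continuous time. Kingman's bound on a grid of vanishing mesh gives $\langle m_t\rangle\le\sigma^2/(2\gamma)$. The variable $A_t$ for $v<0$, or $A_te^{-W_t}$ for $v>0$, is at most $e^{m_t}(1+C\lambda/\epsilon)$. The first inequality in Eq. (B1) then gives

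$$
\Delta_t\le\frac{\sigma^2}{2(|v|-\epsilon)}+1+\ln(1+C\lambda/\epsilon).
$$

This bound is uniform in $t$. With $\epsilon=v^2$, it is asymptotic to $\sigma^2/(2|v|)$ as $v\to0$.

For $v<0$ we have $\Delta_t=I_t$, and Eq. (B3) gives $\langle M_t\rangle\to\sigma^2/(2|v|)$ as $t\to\infty$. Equation (B2) thus supplies the matching lower bound.

For $v>0$, the martingale property gives $u_{t+r}(y)\le\langle u_t(y-W_r)\rangle$. Since $u_t-\mathbf 1_{y>0}$ is integrable, $\int dy\,[u_t(y)-u_t(y-w)]=w$, and therefore $I_{t+r}-I_t\ge\langle W_r\rangle=vr$. So $\Delta_t=\langle S_t\rangle$ is nondecreasing, and the matching lower bound follows as in Eq. (16). ∎
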